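\documentclass[centertags,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\begin{document}

\begin{center}
{\LARGE Sharp control conditions for a multi-step proximal point algorithm in Hadamard spaces\bigskip}

Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: We study the multi-step algorithm of Khan and Maqbool for finding a minimizer of a convex function that is also a common fixed point of finitely many total asymptotically nonexpansive mappings of a Hadamard space. Let $\alpha_n$ be the averaging parameters, $k_n$ the proximal parameters, and $\varepsilon_n$ the error in the nonexpansiveness of the $n$-th powers. We prove a $\triangle$-convergence theorem in which $\alpha_n$ and $k_n$ may tend to zero independently and $\{\varepsilon_n\}$ need not be summable. For nonincreasing $\{\alpha_n\}$ and $\{\varepsilon_n\}$, arbitrary $\{k_n\}$, and functions with closed domain, the algorithm converges to a solution of every solvable problem if and only if $\sum\alpha_n=\sum k_n=\infty$ and $\sum\alpha_n\varepsilon_n<\infty$. We also show that the modified Mann iteration of a single asymptotically nonexpansive mapping of a compact convex subset of a Hilbert space can fail to converge weakly. This answers a question of Tan and Xu.

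\noindent\textbf{Keywords and Phrases}: Proximal point algorithm, Total asymptotically nonexpansive mapping, Modified Mann iteration, Hadamard space, Asymptotic center.

\noindent\textbf{2020 Mathematics Subject Classification:} 47H09, 47H10, 47J26, 65K10.

\section{Introduction}

Many problems of nonlinear analysis ask for a point that minimizes a convex function and is fixed by given mappings. Each half of this problem has a classical iterative method. For minimization it is the proximal point algorithm (PPA) of Martinet \cite{Mar} and Rockafellar \cite{Roc}. Br\'ezis and Lions \cite{BL} showed that in Hilbert spaces the PPA converges weakly to a minimizer, if there is one, whenever its parameters satisfy $\sum k_n=\infty$.

For the asymptotically nonexpansive mappings of Goebel and Kirk \cite{GK}, the standard method is Schu's modified Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$. Schu \cite{Schu} and Tan and Xu \cite{TX} proved weak convergence when $\alpha_n$ stays away from $0$ and $1$ and the Lipschitz constants $1+\varepsilon_n$ of $T^n$ satisfy $\sum\varepsilon_n<\infty$. Tan and Xu left open whether the summability is needed. The larger class of total asymptotically nonexpansive mappings was introduced in \cite{ACZ}.

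Ba\v{c}\'ak \cite{Bac} extended the PPA, with the condition $\sum k_n=\infty$, to Hadamard spaces. It was then combined with fixed point iterations for nonexpansive mappings \cite{CAC}, for asymptotically nonexpansive mappings \cite{CYWQ}, and for total asymptotically nonexpansive mappings by Khan and Maqbool \cite{KM} and by Kalsoom, Fukhar-ud-din and Najib \cite{KFN}. The customary hypotheses for these combined methods are
\begin{equation}\label{old}
0<a\le\alpha_n\le b<1,\qquad k_n\ge k>0,\qquad \textstyle\sum\varepsilon_n<\infty .
\end{equation}
More recently, Chaipunya and Kohsaka \cite{CK} studied variants of the PPA for one monotone vector field. Pischke \cite{Pis} proved $\triangle$-convergence of the cyclic PPA for a sum of convex functions, using a single square-summable parameter sequence and a Lipschitz-type growth condition. These two papers do not treat asymptotically nonexpansive mappings.

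We keep the algorithm of \cite{KM} and replace \eqref{old} by
\begin{equation}\label{new}
\textstyle\sum\alpha_n=\infty,\qquad\sum k_n=\infty,\qquad\sum\alpha_n\varepsilon_n<\infty ,
\end{equation}
together with side conditions that hold automatically in the setting of \cite{KM}. We also weaken the continuity and growth assumptions on the mappings. For nonincreasing $\{\alpha_n\}$ and $\{\varepsilon_n\}$ we prove that each part of \eqref{new} is necessary. The main difficulty in the convergence proof is that the first two series in \eqref{new} may draw their mass from different sets of indices. The usual estimates then make the iterates almost fixed at some times and almost minimizing at others, and say little about the remaining times. We overcome this by following asymptotic radii along short chains of subsequences.

Section 2 fixes the notation and collects four lemmas. Section 3 contains the convergence theorem, its converse, the answer to the question of Tan and Xu, and a comparison with earlier results.

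\section{Preliminaries}

A Hadamard space is a complete geodesic space $(X,d)$ in which
\begin{equation}\label{CN}
d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)
\end{equation}
for $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic $[x,y]$ at distance $td(x,y)$ from $x$. The functions $d(\cdot,z)$ are convex. We refer to \cite{BacB,BH} for the basic theory. Below, $C$ is a nonempty closed convex subset of $X$.

A mapping $T:C\to C$, with fixed point set $F(T)$, is \emph{total asymptotically nonexpansive} if
\begin{equation}\label{TAN}
d(T^nx,T^ny)\le d(x,y)+\lambda_n\xi(d(x,y))+\mu_n\qquad(x,y\in C,\ n\ge1),
\end{equation}
where $\lambda_n,\mu_n\ge0$ tend to $0$ and $\xi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\xi(0)=0$. It is \emph{asymptotically nonexpansive} if one can take $\xi(t)=t$ and $\mu_n=0$. By taking maxima, we use the same $\lambda_n,\mu_n,\xi$ for all members of a finite family.

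The asymptotic center of a bounded sequence $\{u_j\}$ is the unique minimizer of $\limsup_jd(\cdot,u_j)$. The sequence $\triangle$-converges to $u$, written $u_j\rightharpoonup u$, if $u$ is the asymptotic center of each of its subsequences. In a Hilbert space this is weak convergence. We write $u_j\sim v_j$ if $d(u_j,v_j)\to0$; such sequences have the same $\triangle$-limits. By \eqref{TAN},
\begin{equation}\label{sim}
u_j\sim v_j\ \text{ and }\ N_j\to\infty\quad\Longrightarrow\quad T^{N_j}u_j\sim T^{N_j}v_j .
\end{equation}

Let $f:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous (lsc). For $k>0$ its resolvent
\[
J_kx=\operatorname*{arg\,min}_{y\in C}\Big[f(y)+\frac1{2k}d^2(y,x)\Big]
\]
is well defined and nonexpansive.

\head{Lemma 2.1} \cite{AGS}. For $x,y\in C$ and $k>0$,
\[
d^2(J_kx,y)+d^2(J_kx,x)+2kf(J_kx)\le d^2(x,y)+2kf(y).
\]

\head{Lemma 2.2} \cite{Bac,BacB,KP}. Every bounded sequence in $X$ has a $\triangle$-convergent subsequence. Suppose that $u_j\in C$ and $u_j\rightharpoonup u$. Then $u$ belongs to every closed convex set containing $\{u_j\}$, we have $f(u)\le\liminf_jf(u_j)$, and
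\begin{equation}\label{opial}
\limsup_jd^2(u_j,u)+d^2(u,y)\le\limsup_jd^2(u_j,y)\qquad(y\in X).
\end{equation}

To obtain \eqref{opial}, compare the asymptotic center $u$ with $(1-t)u\oplus ty$, use \eqref{CN}, and let $t\to0$.

\head{Lemma 2.3.} Let $w_n,a_n\ge0$ with $\sum w_n=\infty$ and $\sum w_na_n<\infty$. There is an infinite set $N\subset\mathbb N$ such that $\sum_{n\notin N}w_n<\infty$ and $a_n\to0$ along $N$.

\head{Proof}: Choose positive $c_n\to\infty$ with $\sum c_nw_na_n<\infty$, and put $N=\{n:c_na_n\le1\}$. \qed

\medskip
The next lemma is a form of the demiclosedness principle. It adapts the usual asymptotic center argument, used also in \cite{KM}, so as to avoid uniform continuity.

\head{Lemma 2.4.} Let $T:C\to C$ be continuous and total asymptotically nonexpansive. Suppose that $u_j\rightharpoonup u$ in $C$, $N_j\to\infty$, $u_j\sim T^{N_j}u_j$ and $u_j\sim T^{N_j+1}u_j$. Then $Tu=u$.

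\head{Proof}: Fix $l\ge1$ and put $v_j=T^{lN_j}u_j$. Repeated use of \eqref{sim} gives $u_j\sim v_j$ and $u_j\sim T^{l(N_j+1)}u_j=T^lv_j$. With $R=\limsup_jd(u_j,u)$ we get
\[
\limsup_jd(u_j,T^lu)=\limsup_jd(T^lv_j,T^lu)\le R+\lambda_l\xi(R)+\mu_l .
\]
By \eqref{opial}, $d^2(u,T^lu)\le(R+\lambda_l\xi(R)+\mu_l)^2-R^2$. Hence $T^lu\to u$, and continuity gives $Tu=u$. \qed

\section{Main results}

Let $f:C\to(-\infty,\infty]$ be proper, convex and lsc, and let $T_1,\dots,T_m:C\to C$ be continuous mappings satisfying \eqref{TAN}. Put
\[
A=\bigcap_{i=1}^mF(T_i),\quad B=\operatorname*{arg\,min}_Cf,\quad D=\{f<\infty\},\quad f_*=\inf_Cf,\quad\mathbb F=A\cap B .
\]
Given $x_1\in C$, $\alpha_n\in[0,1)$ and $k_n>0$, the algorithm of \cite{KM} is
\begin{equation}\label{alg}
\begin{cases}
y_{mn}=z_n=J_{k_n}x_n,\\
y_{(i-1)n}=(1-\alpha_n)y_{in}\oplus\alpha_nT_i^ny_{in},\qquad i=m,\dots,1,\\
x_{n+1}=y_{0n}.
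\end{cases}
\end{equation}
For $N\subset\mathbb N$, let $\omega(N)$ be the set of $\triangle$-limits of sequences $\{z_{n_j}\}$ with $n_j\in N$ and $n_j\to\infty$. We write $I(s,t)=\{n\in\mathbb N:s<n<t\}$. We begin with the estimates on which the convergence theorem rests.

\head{Lemma 3.1.} Assume that $\mathbb F\ne\emptyset$ and that
\begin{itemize}
\item[(C1)] $\sum\alpha_n=\infty$, $\sum k_n=\infty$ and $\sum\alpha_n(\lambda_n+\mu_n)<\infty$;
\item[(C2)] $\int_0^\infty(1+\xi(t))^{-1}dt=\infty$;
\item[(C3)] $b:=\sup_n\alpha_n<1$, and $\alpha_n\le K\max\{\alpha_{n-1},\alpha_{n+1}\}$ for some $K$ and all $n\ge2$.
\end{itemize}
Then the following hold.

(i) The sequence $\{z_n\}$ is bounded, $x_n\sim z_n\sim x_{n+1}$, and $\lim_nd(z_n,p)$ exists for each $p\in\mathbb F$.

(ii) There are infinite sets $G,H\subset\mathbb N$ such that
\[
\sum_{n\notin G}\alpha_n<\infty,\qquad\sum_{n\notin H}k_n<\infty,\qquad\omega(G)\subset A,\qquad f(z_n)\to f_*\text{ along }H .
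\]
In particular $\omega(H)\subset B$. In (iii) and (iv), $G$ and $H$ are any sets with these properties.

(iii) Let $s_j\le t_j$ and $s_j\to\infty$. Then $\limsup_j[d(z_{t_j},y)-d(z_{s_j},y)]\le0$ in each of the following cases:
\begin{itemize}
\item[(a)] every $I(s_j,t_j)$ misses $G$, and $y\in B$;
\item[(b)] every $I(s_j,t_j)$ misses $H$, and $y\in\overline{A\cap D}$;
\item[(c)] every $I(s_j,t_j)$ misses $G\cup H$, and $y\in\overline D$.
\end{itemize}

(iv) Let $S$ be the set of those $t\in G$ for which there is $s\in H$ with $s\le t$ and $I(s,t)\cap(G\cup H)=\emptyset$. Then $S$ meets every interval $[h,g]$ with $h\in H$, $g\in G$ and $h\le g$. Moreover, $\omega(S)=\{p\}$ for some $p\in\mathbb F$.

\head{Proof}: \textbf{(i).} Put $\varepsilon_n=\lambda_n+\mu_n$ and $\Psi(s)=\int_0^s(1+\xi(t))^{-1}dt$, and fix $p\in\mathbb F$. With $s=d(y_{in},p)$, convexity and \eqref{TAN} give $d(y_{(i-1)n},p)\le s+\alpha_n\varepsilon_n(1+\xi(s))$. As $\xi$ is increasing,
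\[
\Psi(d(y_{(i-1)n},p))\le\Psi(d(y_{in},p))+\alpha_n\varepsilon_n .
\]
Also $d(z_n,p)\le d(x_n,p)$ by Lemma 2.1. Thus $\Psi(d(y_{in},p))\le\Psi(d(x_1,p))+m\sum_l\alpha_l\varepsilon_l$ for all $i$ and $n$. By (C2), all the points in \eqref{alg} lie in a bounded set. The numbers $r_n=\max_{1\le i\le m}d(y_{in},T_i^ny_{in})$ are therefore bounded, and
\begin{equation}\label{move}
d(y_{in},z_n)\le m\alpha_nr_n\qquad(0\le i\le m).
\end{equation}
Let $y\in A$. Applying \eqref{CN} and \eqref{TAN} to the $m$ averaging steps, we find $M=M(y)$ such that
\begin{equation}\label{Tstep}
d^2(x_{n+1},y)\le d^2(z_n,y)-(1-b)\alpha_nr_n^2+M\alpha_n\varepsilon_n .
\end{equation}
For $y=p$, this and Lemma 2.1 give
\[
d^2(x_{n+1},p)+d^2(x_n,z_n)+2k_n(f(z_n)-f_*)+(1-b)\alpha_nr_n^2\le d^2(x_n,p)+M\alpha_n\varepsilon_n .
\]
Hence $d(x_n,p)$ converges and
\begin{equation}\label{energy}
\sum d^2(x_n,z_n)<\infty,\qquad\sum k_n(f(z_n)-f_*)<\infty,\qquad\sum\alpha_nr_n^2<\infty .
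\end{equation}
In particular $\alpha_nr_n\to0$, and (i) follows from \eqref{move} and \eqref{energy}.

\textbf{(ii).} Lemma 2.3 and \eqref{energy} provide $H$, and $\omega(H)\subset B$ by Lemma 2.2. For $n\ge2$ choose $n^*\in\{n-1,n+1\}$ with $\alpha_n\le K\alpha_{n^*}$. Each index equals $n^*$ for at most two $n$, so
\[
\sum_{n\ge2}\alpha_n(r_n^2+r_{n^*}^2)\le(1+2K)\sum\alpha_nr_n^2<\infty .
\]
Lemma 2.3 gives an infinite set $G$ with $\sum_{n\notin G}\alpha_n<\infty$ along which $r_n\to0$ and $r_{n^*}\to0$. By (i) and \eqref{move}, $z_n\sim y_{in}\sim y_{in^*}$. Hence, by \eqref{sim}, $z_n\sim T_i^nz_n$ and $z_n\sim T_i^{n^*}z_n$ along $G$. Lemma 2.4, with the exponents $\min\{n,n^*\}$, shows that $\omega(G)\subset A$.

\textbf{(iii).} We may assume that $s_j<t_j$. For $y\in D$, Lemma 2.1 and \eqref{move} give
\[
d^2(x_{n+1},y)\le d^2(x_n,y)+2k_n(f(y)-f_*)+M'\alpha_n ,
\]
where $M'$ is uniform for $y$ in a bounded set. Sum over $I_j=I(s_j,t_j)$ and use $z_{s_j}\sim x_{s_j+1}$ and $x_{t_j}\sim z_{t_j}$. Uniformly for $y$ in a bounded subset of $D$, we obtain
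\begin{equation}\label{window}
d^2(z_{t_j},y)\le d^2(z_{s_j},y)+2(f(y)-f_*)\sum_{n\in I_j}k_n+M'\sum_{n\in I_j}\alpha_n+o(1).
\end{equation}
The term containing $k_n$ tends to $0$ if the $I_j$ miss $H$ or if $y\in B$. The term containing $\alpha_n$ tends to $0$ if the $I_j$ miss $G$. If $y\in A$, then \eqref{Tstep} lets us replace this term by $M\sum_{I_j}\alpha_n\varepsilon_n$, which always tends to $0$. This proves the three cases for $y$ in $B$, $A\cap D$ and $D$, respectively. The conclusion passes to the closures by the triangle inequality.

\textbf{(iv).} Given $h$ and $g$, let $t$ be the first element of $G$ with $t\ge h$, and let $s$ be the last element of $H$ with $s\le t$. Then $I(s,t)$ misses $G\cup H$, so $t\in S\cap[h,g]$. In particular $S$ is infinite, and $\omega(S)\neq\emptyset$.

Let $t_j\in S$ tend to infinity, and let $s_j\in H$ be as in the definition of $S$. Then $s_j\to\infty$ and $f(z_{s_j})\to f_*$. Taking $y=z_{s_j}$ in \eqref{window} gives $z_{t_j}\sim z_{s_j}$. Hence $\omega(S)\subset\omega(G)\cap\omega(H)\subset\mathbb F$. If $p,p'\in\omega(S)$, then (i) and \eqref{opial} give
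\[
\lim_nd^2(z_n,p)+d^2(p,p')\le\lim_nd^2(z_n,p').
\]
The same holds with $p$ and $p'$ interchanged, so $p=p'$. \qed

\head{Theorem 3.2.} Let $C$ be a nonempty closed convex subset of a Hadamard space, let $f:C\to(-\infty,\infty]$ be proper, convex and lsc, and let $T_1,\dots,T_m:C\to C$ be continuous total asymptotically nonexpansive mappings with $\mathbb F\ne\emptyset$. Assume (C1)--(C3) and
\begin{itemize}
\item[(C4)] $A\cap\overline D=\overline{A\cap D}$, or $\sup_n\alpha_n/k_n<\infty$.
\end{itemize}
Then the sequence $\{x_n\}$ given by \eqref{alg} $\triangle$-converges to a point of $\mathbb F$.

\head{Proof}: Take $G$ and $H$ from Lemma 3.1(ii). All $z_n$ lie in the convex set $D$, so $\omega(\mathbb N)\subset\overline D$. We may assume that
\begin{equation}\label{Gcl}
\omega(G)\subset\overline{A\cap D}.
\end{equation}
This is immediate in the first case of (C4). In the second case $\sum_{n\notin H}\alpha_n<\infty$, so we may replace $G$ by $G\cap H$, and then $\omega(G)\subset\mathbb F$. Let $S$ and $p$ be given by Lemma 3.1(iv).

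Call a pair of indices $\sigma\le\tau$ a \emph{link} if it is of one of the following types:
\begin{itemize}
\item[(a)] $\sigma\in H$ and $I(\sigma,\tau)$ misses $G$;
\item[(b)] $\sigma\in G$ and $I(\sigma,\tau)$ misses $H$;
\item[(c)] $I(\sigma,\tau)$ misses $G\cup H$.
\end{itemize}
Every pair $(\sigma,\sigma)$ is a link. If $(\sigma,\tau)$ is a link and $\sigma\le\tau'\le\tau$, then so is $(\sigma,\tau')$.

We first place every index $n\ge\min S$ on a chain of seven links with both ends in $S$. Let $s$ and $t$ be the consecutive elements of $S$ with $s\le n<t$. Let $g$ be the last element of $G$ in $[s,t)$, which exists because $s\in G$. Let $h$ be the first element of $H\cup\{t\}$ greater than $g$. The set $H$ misses $(s,g]$, since otherwise Lemma 3.1(iv) would give an element of $S$ in $(s,g]$. The set $G$ misses $I(g,t)$. Thus $(s,g)$, $(g,h)$ and $(h,t)$ are links.

Let $n'$ be the first element of $G\cup H$ with $n'\ge n$. Then $n'\le t$, and $(n,n')$ is a link of type (c). If $n'\le g$, then $n'\in G$ and $(n',g)$ is a link of type (b). If $n'>g$, then $n'\in H\cup\{t\}$, so $n'\ge h$ and $(n',t)$ is a link. In either case, consecutive terms of
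\begin{equation}\label{chain}
s,\quad\min\{g,n\},\quad\min\{h,n\},\quad n,\quad n',\quad\max\{g,n'\},\quad\max\{h,n'\},\quad t
\end{equation}
form links.

Now suppose that $z_{n_j}\rightharpoonup u$ with $n_j\to\infty$. Let $\sigma_0(j),\dots,\sigma_7(j)$ be the chain \eqref{chain} for $n=n_j$. Since $S$ is infinite, $\sigma_0(j)\to\infty$. After passing to a subsequence, each of the seven links has a type independent of $j$, and
\[
z_{\sigma_l(j)}\rightharpoonup u_l,\qquad d(z_{\sigma_l(j)},u_l)\to R_l\qquad(0\le l\le7).
\]
According as $(\sigma_l(j),\sigma_{l+1}(j))$ has type (a), (b) or (c), the point $u_l$ lies in $B$, in $\overline{A\cap D}$ (by \eqref{Gcl}), or in $\overline D$. So Lemma 3.1(iii) applies with $y=u_l$. Together with \eqref{opial}, it gives
\[
R_{l+1}^2+d^2(u_l,u_{l+1})\le\limsup_jd^2(z_{\sigma_{l+1}(j)},u_l)\le R_l^2\qquad(0\le l\le6).
\]
Both ends of the chain lie in $S$. Hence $u_0=u_7=p$ and $R_0=R_7=\lim_nd(z_n,p)$. Adding the seven inequalities shows that all $u_l$ equal $p$. In particular $u=u_3=p$.

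Thus every $\triangle$-convergent subsequence of $\{z_n\}$ has limit $p$. Since $d(z_n,p)$ converges, Lemma 2.2 shows that $p$ is the asymptotic center of every subsequence. So $z_n\rightharpoonup p$, and $x_n\rightharpoonup p$ because $x_n\sim z_n$. \qed

\head{Remark 3.3.} (i) Condition (C4) holds for every $\{k_n\}$ if $D$ is closed, for example if $f$ is real-valued or an indicator function. It holds for every $f$ if $\inf k_n>0$.

(ii) If closed bounded subsets of $C$ are compact, then (C1)--(C3) alone give strong convergence to a point of $\mathbb F$. This follows from Lemma 3.1(i) and (iv).

(iii) The second part of (C3) holds if $\{\alpha_n\}$ is monotone or bounded away from $0$. It cannot be omitted. Take $C=\mathbb R$, $f=0$, $m=1$, $T_1x=-x$, and let $\alpha_n=1/2$ for even $n$ and $\alpha_n=0$ for odd $n$. Then $\mathbb F=\{0\}$, but $x_n=x_1$ for all $n$.

\medskip
We next prove that (C1) is exact for nonincreasing sequences. The construction uses Pierra's product space device \cite{Pie}. It also uses the idea, familiar from Hundal's example \cite{Hun}, of moving an orbit along a noncompact curve with little loss of norm.

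\head{Theorem 3.4.} Let $m\ge1$, let $\{\alpha_n\}\subset(0,1)$ be nonincreasing, let $\{\varepsilon_n\}$ be nonincreasing with limit $0$, and let $k_n>0$ be arbitrary. The following are equivalent.
\begin{itemize}
\item[(1)] $\sum\alpha_n=\infty$, $\sum k_n=\infty$ and $\sum\alpha_n\varepsilon_n<\infty$.
\item[(2)] For all $X$, $C$ and $x_1$, all proper convex lsc $f$ with closed domain, and all continuous $T_1,\dots,T_m$ satisfying \eqref{TAN} with $\lambda_n,\mu_n\le\varepsilon_n$ and (C2), the sequence \eqref{alg} $\triangle$-converges to a point of $\mathbb F$ whenever $\mathbb F\neq\emptyset$.
\item[(3)] Statement (2) holds for the mappings with $d(T_i^nx,T_i^ny)\le(1+\varepsilon_n)d(x,y)$.
\end{itemize}

\head{Proof}: Theorem 3.2 gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is clear. We prove (3)$\Rightarrow$(1) by examples in which $T_1=T$ and the other $T_i$ are the identity.

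If $\sum\alpha_n<\infty$, take $C=\mathbb R$, $x_1=1$, $f=0$ and $T=0$; then $x_n\to\prod(1-\alpha_n)\ne0$. If $\sum k_n<\infty$, take instead $f(x)=x^2/2$ and $Tx=x$; then $x_n\to\prod(1+k_n)^{-1}\neq0$. In both cases $\mathbb F=\{0\}$.

Suppose now that $\sum\alpha_n\varepsilon_n=\infty$, so that $\varepsilon_n>0$ and $\sum\alpha_n=\infty$. We construct data as in (3) for which $\{x_n\}$ is unbounded. The construction depends on two large integers $j_0$ and $\kappa\ge3$. The constants $c_0$ and $q$ below, and those implied by $O(\cdot)$, are absolute.

\step{Step 1: the space.} Let $Z$ be the Euclidean cone over $[j_0,\infty)$. Its points are the pairs $(\rho,\theta)$ with $\rho\ge0$ and $\theta\ge j_0$, those with $\rho=0$ being identified, and
\[
d^2((\rho,\theta),(\rho',\theta'))=\rho^2+\rho'^2-2\rho\rho'\cos\min\{|\theta-\theta'|,\pi\}.
\]
This is a Hadamard space \cite[Chapters I.5 and II.3]{BH}, and its sectors of angle less than $\pi$ are convex Euclidean sectors. We take $C=X=(Z\times\mathbb R)\times Z$.

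For a continuous piecewise linear function $\beta=\beta(\theta)>0$ with $\beta^2\le1/2$, define $Q:Z\times\mathbb R\to Z$ and $E:Z\to Z\times\mathbb R$ by
\[
Q(\rho,\theta,w)=\big(\rho-\min\{\beta|w|,\beta^2\rho\},\ \theta\big),\qquad
E(\rho,\theta)=\Big(\frac{\rho}{1-\beta^2},\ \theta,\ 2\beta\rho\Big).
\]
These maps are continuous, $QE$ is the identity, and $Q(z,0)=z$. Consider a region where $\rho>0$ and $\beta^2,\beta'^2\le\ell\le1/2$. In the orthonormal coframes $(d\rho,\rho\,d\theta,dw)$, the derivative of $Q$ has almost everywhere the block form $[\,I+O(\ell)\mid O(\sqrt\ell)\,]$. Here we use that $|w|\le\beta\rho$ wherever the minimum equals $\beta|w|$. The derivative of $E$ has the transposed form. Hence on this region
\begin{equation}\label{QE}
Q\text{ and }E\text{ have local Lipschitz constants at most }e^{c_0\ell},
\end{equation}
for an absolute constant $c_0>0$.

\step{Step 2: the parameters.} Put $s_n=e^{j_0}+\sum_{l<n}\alpha_l$. For $j\ge j_0$ let $n_j=\min\{n:s_n\ge e^j\}$ and $I_j=[n_j,n_{j+1})$. Then $e^j\le s_{n_j}<e^j+1$. Since $\{\alpha_n\}$ is nonincreasing, $s_{2n_j}\le2s_{n_j+1}<2e^j+4<e^{j+1}$. Consequently
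\begin{equation}\label{blocks}
e^j\le\sum_{n\in I_j}\alpha_n\le e^{j+1},\qquad n_{j+1}>2n_j .
\end{equation}
For $j\ge j_0-2$ define
\[
N_j=n_{j+\kappa},\qquad\ell_j=\min\Big\{e^{-j},\frac{\log(1+\varepsilon_{N_j})}{2c_0}\Big\},\qquad\gamma_j=\frac{64c_0\ell_j}{N_j}.
\]
The $\ell_j$ are nonincreasing, and $\gamma_{j+1}\le\gamma_j/2$. From $\sum\alpha_n\varepsilon_n\le\sum_je^{j+1}\varepsilon_{n_j}$ we get
\begin{equation}\label{div}
\sum_je^j\ell_j=\infty,\qquad\text{while }e^j\ell_j\le1 .
\end{equation}
Let $\beta$ be linear between consecutive integers, with $\beta(j)=\sqrt{\ell_j}$. Then \eqref{QE} holds with $\ell=\ell_j$ on $\{\theta>j\}$. Finally put
\[
\varphi(\theta)=\sum_{j\ge j_0-2}\gamma_j\,(j+2-\theta)_+^3 .
\]
This function is nonincreasing and of class $C^2$. Since $\sum_{l\ge0}2^{-l}(l+1)^3=52$ and $3\sum_{l\ge0}2^{-l}(l+1)^2=36$,
\begin{equation}\label{phi}
\varphi,|\varphi'|\le52\gamma_j\ \text{ for }\theta\ge j+1,\qquad\varphi\ge\gamma_j/8\ \text{ for }\theta\le j+\tfrac32 .
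\end{equation}

\step{Step 3: the mapping.} Let $V_t$ be the semiflow on $Z$ given by
\[
\dot\rho=-\varphi(\theta)\rho,\qquad\dot\theta=-\varphi'(\theta)/2\ge0 .
\]
It is the downward gradient flow of $\rho^2\varphi(\theta)/2$. In the polar orthonormal frame, the Hessian of this function is the form $\varphi x^2+\varphi'xy+(\varphi+\varphi''/2)y^2$. The summand $u^3$, with $u=(j+2-\theta)_+$, contributes
\[
u^3x^2-3u^2xy+(u^3+3u)y^2=\tfrac14u^3x^2+u^3y^2+3u(y-ux/2)^2 .
\]
So the Hessian is at least $\varphi/4$. The metric is flat where $\rho>0$, and the variational equation gives
\begin{equation}\label{DV}
\|DV_t\|\le\exp\Big(-\frac14\int_0^t\varphi(\theta(r))\,dr\Big).
\end{equation}

Let $\nu$ be the increasing piecewise linear function on $[e^{j_0},\infty)$ with nodes $\nu(s_n)=n$. Let $W_t$ be the semiflow on $Z$ that fixes $\rho$ and moves $Y=e^\theta$ by $\dot Y=8/\nu(Y)$. Its angular velocity decreases with $\theta$, so $W_t$ is nonexpansive. As $\dot Y\ge8/n$ for $Y\le s_n$ and $\dot Y\le8/n$ for $Y\ge s_n$,
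\begin{equation}\label{W}
\min\{Y(0)+8,s_n\}\le Y(n)\le\max\{Y(0),s_n\}+8 .
\end{equation}

Define $T=(EV_1Q)\times W_1$ on $X$. Then $T^N=(EV_NQ)\times W_N$. We claim that $T^N$ is $(1+\varepsilon_N)$-Lipschitz. Consider $EV_NQ$ at a point with $\rho>0$ and $\theta\in(j,j+1]$. If $N\le N_j$, then by \eqref{QE} and \eqref{DV} its local Lipschitz constant is at most
\[
e^{2c_0\ell_j}\le1+\varepsilon_{N_j}\le1+\varepsilon_N .
\]
Let $N>N_j$. For large $j_0$ we have $26\gamma_jN_j\le1/2$. By \eqref{phi}, the orbit of $V_t$ then stays in $\{\theta\le j+3/2\}$ up to time $N_j$. Hence $\|DV_N\|\le e^{-\gamma_jN_j/32}=e^{-2c_0\ell_j}$, and the local Lipschitz constant is at most $1$. A geodesic between two points with $\rho>0$ meets $\{\rho=0\}$ at most once, so the claim follows by continuity.

Let $f$ be the indicator function of the closed convex set $\{(z,0,z):z\in Z\}$. For every $k>0$, $J_k(z,w,z')=(\bar z,0,\bar z)$, where $\bar z$ is the midpoint of $z$ and $z'$. If $o$ is the apex of $Z$, then $(o,0,o)\in\mathbb F$.

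\step{Step 4: the orbit.} Identify $z_n$ with a point $(\rho_n,\theta_n)$ of $Z$, start from $x_1=z_1=(1,j_0)$, and put $Y_n=e^{\theta_n}$. The two $Z$-components of $T^nz_n$ have the form
\[
(\rho_ne^{a_n},\theta_n+b_n)\quad\text{and}\quad(\rho_n,\theta_n+c_n).
\]
Here $c_n\ge0$ and, with integrals taken along the orbit $V_t(\rho_n,\theta_n)$,
\[
b_n=\frac12\int_0^n|\varphi'|,\qquad a_n=-\log\big(1-\beta^2(\theta_n+b_n)\big)-\int_0^n\varphi .
\]
Put $\eta=52\cdot64c_02^{3-\kappa}$, and take $\kappa$ so large that $\eta\le1$.

We show by induction that $Y_n\ge s_n-9$. This holds for $n=1$. Assume it for some $n\in I_j$. Then $\theta_n\ge j-1$, so $l=\lfloor\theta_n\rfloor-1$ satisfies $l\ge j-2$ and $\ell_l\le e^2/Y_n$. By \eqref{blocks} and \eqref{phi},
\begin{equation}\label{loss}
\max\Big\{b_n,\int_0^n\varphi\Big\}\le52n\gamma_l\le\eta\ell_l\le\eta\ell_{j-2}.
\end{equation}
By \eqref{W}, $Y_ne^{c_n}\le Y_n+17$. So $a_n$, $b_n$ and $c_n$ are $O(1/Y_n)$, and they are small because $Y_n\ge e^{j_0}$. The next step of \eqref{alg} therefore takes place in a thin Euclidean sector. In complex notation it reads
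\[
\frac{\rho_{n+1}}{\rho_n}\,e^{i(\theta_{n+1}-\theta_n)}=1-\alpha_n+\frac{\alpha_n}2\big(e^{a_n+ib_n}+e^{ic_n}\big).
\]
The right side is close to $1$ and has imaginary part at least $\frac12\alpha_n\sin c_n$. For large $j_0$ it follows that
\begin{equation}\label{incr}
\frac{\alpha_nc_n}4\le\theta_{n+1}-\theta_n=O\Big(\frac{\alpha_n}{Y_n}\Big),\qquad
\log\frac{\rho_{n+1}}{\rho_n}=\frac{\alpha_na_n}2+O\Big(\frac{\alpha_n}{Y_n^2}\Big).
\end{equation}
If $Y_n>s_n-8$, then $Y_{n+1}\ge Y_n>s_{n+1}-9$. Otherwise \eqref{W} gives $c_n\ge\log(1+8/Y_n)\ge4/Y_n$, so $Y_{n+1}\ge Y_n+\alpha_n\ge s_{n+1}-9$. The induction is complete, and \eqref{loss} and \eqref{incr} hold for all $n$.

By \eqref{incr}, $Y_{n+1}-Y_n=O(\alpha_n)$, so $Y_n=O(s_n)$. There is thus an absolute positive integer $q$ with $\theta_n+b_n\le j+q$ for $n\in I_j$. By \eqref{loss}, $a_n\ge\ell_{j+q}-\eta\ell_{j-2}$ for these $n$. Moreover $\sum\alpha_n/Y_n^2\le4\sum\alpha_n/s_n^2=O(1)$. Summing \eqref{incr} and using \eqref{blocks} and \eqref{div}, we obtain
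\begin{align*}
2\log\rho_{n_{r+1}}&\ge\sum_{j=j_0}^r\big(e^j\ell_{j+q}-\eta e^{j+1}\ell_{j-2}\big)-O(1)\\
&\ge(e^{-q}-\eta e^3)\sum_{j=j_0}^re^j\ell_j-O(1).
\end{align*}
Since $q$ does not depend on $\kappa$, we may choose $\kappa$ with $\eta<e^{-q-3}$. Then $\rho_{n_r}\to\infty$ by \eqref{div}. So $\{z_n\}$, and hence $\{x_n\}$, is unbounded, and (3) fails. \qed

\medskip
The last example relies on the proximal step and on a nonlinear space. The question of Tan and Xu allows neither, so it needs a different construction.

\head{Theorem 3.5.} Let $0<a\le\alpha_n\le b<1$. There are a compact convex subset $C$ of a Hilbert space, an asymptotically nonexpansive mapping $T:C\to C$ and a point $x_1\in C$ such that the sequence $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$ does not converge weakly.

\head{Proof}: \textit{Step 1: a linear iteration.} For a complex number $u$ with $|u|\le1$, put $w_n=w_n(u)=\prod_{l<n}(1-\alpha_l+\alpha_lu^l)$ and $\Gamma(u)=\{w_n:n\ge1\}$. The moduli $|w_n|$ are nonincreasing. For $u=\exp(iN^{-3/2})$,
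\[
|w_{n+1}|^2=|w_n|^2\big(1-4\alpha_n(1-\alpha_n)\sin^2(nN^{-3/2}/2)\big).
\]
For large $N$, it follows that $|w_n|$ is bounded below by a positive absolute constant when $n\le2N$. Hence $|w_n|-|w_{n+1}|>c/N$ for $N-1\le n<2N$, where $c=c(a,b)>0$. So for $N\le n<2N$ the three numbers
\[
|w_{n-1}|-|u^nw_n|,\qquad|u^nw_n-w_n|,\qquad|u^nw_n|-|w_{n+1}|
\]
exceed $c/N$. These finitely many strict inequalities persist when $u$ is moved slightly into the open unit disc. Taking $N=2^j$, we find for all $j\ge j_0$, with some $j_0\ge2$, a number $u_j$ such that $|u_j|<1$ and
\begin{equation}\label{gap}
\dist\big(u_j^nw_n(u_j),\Gamma(u_j)\big)\ge c2^{-j}\qquad(2^j\le n<2^{j+1}).
\end{equation}

In complex $\ell^2$, regarded as a real Hilbert space, consider the compact convex set $C_0=\{(v_j)_{j\ge j_0}:|v_j|\le j^{-2/3}\}$. For $v\in C_0$ put
\[
Uv=(u_jv_j)_j,\qquad g(v)=\tfrac14\sup_jj^{-1/3}\dist\big(v_j,j^{-2/3}\Gamma(u_j)\big).
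\]
Then
\begin{equation}\label{g}
0\le g\le\tfrac14,\qquad|g(v)-g(\tilde v)|\le\tfrac14\sup_jj^{-1/3}|v_j-\tilde v_j| .
\end{equation}
The points $v^{(n)}=(j^{-2/3}w_n(u_j))_j$ form a modified Mann sequence for $U$, and $g(v^{(n)})=0$. Put $\delta_n=g(U^nv^{(n)})$. By \eqref{gap}, the sum of the $\delta_n$ over $2^j\le n<2^{j+1}$ is at least $c/(4j)$. By \eqref{g} and \eqref{CN},
\[
a(1-b)\delta_n^2\le a(1-b)\|U^nv^{(n)}-v^{(n)}\|^2\le\|v^{(n)}\|^2-\|v^{(n+1)}\|^2 .
\]
Therefore $\sum\delta_n=\infty$ and $\sum\delta_n^2<\infty$.

\step{Step 2: the mapping.} Let $P=\prod(1-\delta_n^2)>0$. Choose increasing integers $M_l$ with $\sum_{n\le M_l}\delta_n\ge l^3$. Define $\psi$ on $[0,1]$ by $\psi(0)=0$, $\psi(1/l)=\min\{2^{-l},P/(2lM_l^2)\}$ and linear interpolation. It is Lipschitz, nondecreasing, and positive on $(0,1]$. Let $\tau_N$ be the time-$N$ map of $\dot t=-\psi(t)$. Then $\tau_N\to0$ uniformly. For $t>0$ the derivative $\tau_N'(t)=\psi(\tau_Nt)/\psi(t)$ lies in $(0,1]$, and it tends to $0$ uniformly on each interval $[\epsilon,1]$ with $\epsilon>0$.

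Let $C=\{\zeta\in\mathbb C:|\zeta|\le2\}\times C_0$. For $|\zeta|\le1$ put $T(\zeta,v)=(\zeta,Uv)$. For $\zeta=(1+t)e^{is}$ with $0\le t\le1$, define $T$ by the case $N=1$ of
\begin{equation}\label{TN}
T^N(\zeta,v)=\big((1+\tau_Nt)e^{i\tilde s},U^Nv\big),\qquad\tilde s=s-t^2g(v)+(\tau_Nt)^2g(U^Nv).
\end{equation}
Then $T$ is continuous and preserves $s-t^2g(v)$, so \eqref{TN} holds for all $N$.

The map $T^N$ is nonexpansive on $\{|\zeta|\le1\}\times C_0$. To bound its Lipschitz constant, it suffices to bound almost everywhere the speed of the image of a unit speed segment in $\{t>0\}$. On such a segment $\dot t^2+(1+t)^2\dot s^2+\|\dot v\|^2=1$, and the velocity of the image has the orthogonal components
\[
\tau_N'(t)\dot t,\qquad(1+\tau_Nt)\dot{\tilde s},\qquad U^N\dot v .
\]
By \eqref{g}, $|\dot{\tilde s}-\dot s|\le2t$. So the speed is at most $1+4t$.

Fix $\epsilon>0$ and suppose that $t\ge\epsilon$. Write $\dot v=\dot v'+\dot v''$, where $\dot v'$ consists of the coordinates with $j\le\epsilon^{-3}$. As $N\to\infty$, the quantities $\tau_Nt$, $\tau_N'(t)$ and $U^N\dot v'$ tend to $0$ uniformly. We have $(1+t)^{-2}+5t^2/16\le1$ on $[0,1]$. Hence \eqref{g} and the Cauchy--Schwarz inequality give
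\[
|\dot{\tilde s}|\le|\dot s|+\frac t2|\dot t|+\frac t4\|\dot v'\|+\epsilon+o(1)\le(1-\|\dot v''\|^2)^{1/2}+\epsilon+o(1).
\]
Since $\|U^N\dot v\|\le\|\dot v''\|+o(1)$, the speed is at most $1+\epsilon+o(1)$.

The Lipschitz constants of $T^N$ are thus at most $5$, and their upper limit is at most $1+4\epsilon$ for every $\epsilon>0$. So $T$ is asymptotically nonexpansive.

\step{Step 3: the orbit.} Start from $x_1=(2,v^{(1)})$. Suppose that $x_n=((1+t_n)e^{is_n},v^{(n)})$ with $t_n>0$. Put $t_n'=\tau_nt_n$ and $\sigma_n=t_n'^2\delta_n$. As $g(v^{(n)})=0$, the first coordinate of $x_{n+1}$ is $e^{is_n}$ times
\[
(1-\alpha_n)(1+t_n)+\alpha_n(1+t_n')e^{i\sigma_n}.
\]
This number has real part at least $1+t_n'-\sigma_n^2$, imaginary part at least $a\sigma_n/2$, and modulus at most $2$. So $x_{n+1}$ has the same form, with
\[
t_{n+1}\ge(1-\delta_n^2)t_n'>0,\qquad a\sigma_n/4\le s_{n+1}-s_n\le\sigma_n .
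\]
For each $l$ we also have $t_n'\ge\min\{t_n,1/l\}-n\psi(1/l)$. Induction on $n$ gives
\[
t_n'\ge\frac1l\prod_{r<n}(1-\delta_r^2)-\psi(1/l)\sum_{r\le n}r\ge\frac P{2l}\qquad(n\le M_l).
\]
Hence $\sum_{n\le M_l}\sigma_n\ge P^2l/4$. Thus $s_n\to\infty$, while $s_{n+1}-s_n\to0$. The numbers $(1+t_n)e^{is_n}$ therefore do not converge, and $\{x_n\}$ does not converge weakly. \qed

\medskip
Finally, (C4) cannot be removed from Theorem 3.2, even for one orthogonal projection in a Hilbert space.

\head{Example 3.6.} Let $C=X=\ell^2\times\mathbb R$, $m=1$, $T(x,w)=(x,0)$ and $\alpha_n=1/2$. Then \eqref{alg} reads $x_{n+1}=MJ_{k_n}x_n$ with $M=(I+T)/2$. We construct $f$ and $\{k_n\}$ with $\mathbb F=\{0\}$ and $\sum k_n=\infty$ for which $\{x_n\}$ does not converge weakly. Identify $\ell^2$ with $\ell^2\times\{0\}$, let $e_0,e_1,\dots$ be its standard basis, and put $|x|_*=\sum_j2^{-j}|\langle x,e_j\rangle|$.

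Travel along quarter circles through $e_0,e_{j_0},e_0,e_{j_0+1},e_0,\dots$, dividing the $l$-th arc into $2^l$ equal steps. This gives unit vectors $v_0=e_0,v_1,v_2,\dots$. Put $a_0=e_0$, let $a_i$ be the projection of $a_{i-1}$ onto $\mathbb Rv_i$, and let $\nu_i=a_{i-1}-a_i$. Then $a_i=\|a_i\|v_i$ and
\[
1\ge\|a_i\|\ge c:=\prod_{l\ge1}\cos^{2^l}(\pi2^{-l-1})>0 .
\]
Fix $j_0$ with $2^{1-j_0}<c/6$. We define closed convex cones
\[
K_i=\{(x,w):w\ge\delta_i|\langle x,\nu_i\rangle|+\eta_i|x|_*\}\qquad(i\ge1),
\]
with metric projections $P_i$, starting from $K_0=\{w\ge|x|_*\}$ and $\eta_0=1$.

Since $\nu_i$ is finitely supported, we can choose $\delta_i>0$ with $\delta_i|\langle\cdot,\nu_i\rangle|\le\frac12\eta_{i-1}|\cdot|_*$. Take $\eta_i=0$ for the moment. Then $M$ and $P_i$ preserve the plane $(a_i+\mathbb R\nu_i)\times\mathbb R$, in which $a_i$ is the only point of $K_i\cap F(T)$. Theorem 3.2, applied in this plane, gives $N_i\ge1$ with
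\begin{equation}\label{stage}
\|(MP_i)^{N_i}a_{i-1}-a_i\|<2^{-i}c/6 .
\end{equation}
As $\eta_i\downarrow0$, the cones increase to a dense subset of the cone with $\eta_i=0$, so their projections converge pointwise. We can therefore fix $\eta_i\in(0,\eta_{i-1}/2]$ for which \eqref{stage} still holds. Then $K_{i-1}\subset K_i$.

For positive numbers $L_i$, put $f=\sum_{i\ge0}L_i\dist(\cdot,K_i)$. This function is proper, convex and lsc, with $B=K_0$ and $\mathbb F=\{0\}$. For $x$ in the unit ball of $X$ we have $\dist(x,K_i)\le1$, so $P_ix$ minimizes $\frac12\|\cdot-x\|^2+\dist(\cdot,K_i)$. The terms of $f/L_i$ with index greater than $i$ are nonnegative and vanish at $P_ix$. Those with smaller index have total Lipschitz constant at most $\kappa_i=(L_0+\dots+L_{i-1})/L_i$. Strong convexity gives $\|J_{1/L_i}x-P_ix\|\le2\kappa_i$. All our maps are nonexpansive and preserve the unit ball. Choosing the $L_i$ successively large enough, we obtain \eqref{stage} with $J_{1/L_i}$ in place of $P_i$.

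Start from $x_1=a_0$, and let stage $i$ consist of $N_i$ steps with $k_n=1/L_i$. Whenever $v_i=e_j$ with $j\ge j_0$, insert one step with $k_n=1$ after stage $i$. Then $\sum k_n=\infty$. For an inserted step, Lemma 2.1 gives
\[
\|MJ_1a_i-a_i\|\le\|J_1a_i-a_i\|\le\dist(a_i,K_0)\le2^{-j}.
\]
By nonexpansiveness the errors add up, so at the end of stage $i$ the iterate is within $c/3$ of $a_i$. Its $e_0$-coordinate is thus infinitely often above $2c/3$ and infinitely often below $c/3$.

\head{Remark 3.7.} Theorem 3.2 contains \cite[Theorem 3.2]{KM}. We read that theorem with the hypotheses used in its proof. These include the two-point inequality \eqref{TAN}, although the statement says ``quasi'', and the bound $k_n\ge k>0$, which is not stated but enters through the resolvent identity. The improvements are as follows.

(i) The bounds $\alpha_n\ge a$ and $k_n\ge k$, which imply (C4) and the second part of (C3), are relaxed to divergence of the two series. When all $T_i$ are the identity, we recover the theorem of Ba\v{c}\'ak \cite{Bac}.

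(ii) The sequences $\{\lambda_n\}$ and $\{\mu_n\}$ need not be summable. For instance, $\lambda_n=\mu_n=n^{-1/2}$ is allowed with $\alpha_n=k_n=1/(n+1)$ and any $f$. In fact, any null sequences are allowed for suitable parameters. Split $\mathbb N$ into consecutive blocks of increasing lengths at least $2$, with $\lambda_n+\mu_n\le2^{-j}$ on the $j$-th block for $j\ge2$. Then let $\alpha_n=k_n$ be the reciprocal of the length of the block containing $n$.

(iii) Continuity replaces uniform continuity, and (C2) replaces linear growth of $\xi$. For example, $\xi(t)=t\log(2+t)$ is allowed.

(iv) By Theorem 3.4, no part of (C1) can be weakened for nonincreasing $\{\alpha_n\}$ and nonincreasing error bounds.

Convergence results without summability have been stated for Mann and Ishikawa type schemes in \cite{FT,Thi}. Theorem 3.5 shows that no result of this kind holds for the modified Mann iteration with $\alpha_n\in[a,b]\subset(0,1)$, even for completely continuous mappings.

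\head{Open Questions:} (i) For $m=1$, $f=0$ and constant $\alpha_n$, which sequences $\{\varepsilon_n\}$ guarantee convergence? Summability is sufficient, and $\varepsilon_n\to0$ is not. (ii) Is $\sum\alpha_n\varepsilon_n<\infty$ still necessary in Theorem 3.4 if only Hilbert spaces are admitted? (iii) What replaces (C1) when $\alpha_n\to1$?

\end{document}
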